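# Fair Graphs with Biased Correlations: An Impossibility Theorem for Node-Wise Fair Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair GLASSO (Navarro et al., 2024) seeks Gaussian graphical models (GGMs) with unbiased statistical behavior by penalizing bias in the precision matrix. We show that its node-wise notion of fairness cannot be extended to the correlations of the same model: *the precision and covariance matrices are both node-wise fair only if the graph has no edges.*

For sparse, well-conditioned models with $p$ nodes in a fixed number of equal groups, we then determine which pairs of bias tolerances permit accurate estimation. They form a region described by a semidefinite program whose size does not depend on $p$. A fixed margin inside this region, and given enough samples, a low-rank correction of graphical lasso meets both tolerances and adds $O(1)$ to the joint Frobenius error of the two matrices. A fixed margin outside it, every estimate that meets them has error $\Omega(\sqrt p)$. In the same setting, if the true precision matrix has constant diagonal and non-vanishing edge weight per node, a strong node-wise penalty makes Fair GLASSO create group-wise bias in the correlations, even when groups are assigned at random.

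Finally, we replace the inverse by any continuous function $h$ of a signed graph matrix. The impossibility persists exactly when the curve $y=h(x)$ lies on an ellipse, a parabola, or a hyperbola.

## 1 Introduction

A GGM describes dependence in two ways. Its precision matrix $\Theta$ gives the graph of conditional dependencies, and its covariance matrix $\Sigma=\Theta^{-1}$ says which variables move together. When nodes carry a sensitive attribute, either description can favor particular groups. A recommender built on the graph inherits the bias of $\Theta$, while data sampled from the model display the bias of $\Sigma$.

Navarro, Rey, Buciulea, Marques, and Segarra [1] introduced fairness for GGMs in order to balance statistical similarity across groups. They proposed a group-wise and a node-wise bias metric, applied both to $\Theta$, and used them as penalties in Fair GLASSO. Their analysis, like their later bounds for stationary graph signals [2], charges for fairness according to the bias of the true graph. A fair graph incurs no charge.

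Their motivation, however, includes correlated behavior such as similar voting, which is measured by $\Sigma$. This leaves two questions. First, *can a GGM be fair in both its graph and its correlations?* Second, *if not, how close can an accurate estimate come?* We answer both for the node-wise metric. Our contributions are as follows.

- **Impossibility.** For two or more groups of any sizes, only the empty graph is node-wise fair in both senses (Theorem 1).
- **The exact frontier.** For equal groups and sparse, well-conditioned models, we locate the bias tolerances at which the cost of fairness jumps from $O(1)$ to order $\sqrt p$ (Theorem 2). For two groups of standardized variables, the frontier depends on just two numbers (Theorem 3).
- **Bias created by Fair GLASSO.** For such models with a constant precision diagonal, we compute the group-wise gap that a strong node-wise penalty produces in the fitted covariance. Neither metric detects it when applied to the fitted graph (Theorem 4).
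- **Other signal models.** Among continuous maps $h$ from a signed graph matrix to a covariance, the impossibility holds precisely for conics (Theorem 5). The GGM is the hyperbola $xy=1$.

### 1.1 Notation

The diagonal and off-diagonal parts of a square matrix $M$ are $M_{\mathcal D}$ and $M_{\bar{\mathcal D}}$. Its Frobenius, spectral, and entrywise $\ell_1$ norms are $\|M\|_F$, $\|M\|_2$, and $\|M\|_1$. The $p$ nodes are partitioned into $g\ge2$ nonempty groups with indicator vectors $z_a$ and sizes $p_a$, and $r:=g-1$. For a constant $\kappa\ge2$, let
$$\mathcal M:=\{\Theta:\ \kappa^{-1}I\preceq\Theta\preceq\kappa I\}.$$

## 2 Fair Graphs and Fair Correlations

### 2.1 Bias Metrics

For a symmetric matrix $M$, the metrics of [1] are
$$H(M)=\frac1{g^2-g}\sum_{a\ne b}\left(\frac{z_a^\top M_{\bar{\mathcal D}}z_a}{p_a^2-p_a}-\frac{z_a^\top M_{\bar{\mathcal D}}z_b}{p_ap_b}\right)^2,\qquad H_{\rm node}(M)=\frac1{pg}\sum_{a=1}^g\|M_{\bar{\mathcal D}}u_a\|_2^2,$$
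where $u_a:=z_a/p_a-r^{-1}\sum_{b\ne a}z_b/p_b$. We call $M$ *node-wise fair* if $H_{\rm node}(M)=0$.

When all groups have size $\bar p$, we rescale $H_{\rm node}$. Let $P:=\bar p^{-1}\sum_a z_az_a^\top-p^{-1}\mathbf 1\mathbf 1^\top$ be the projection onto group contrasts. Write $P=UU^\top$, where $U\in\mathbb R^{p\times r}$ has orthonormal columns. Give $\mathbb R^{p\times r}$ the inner product $\langle A,B\rangle:=\operatorname{tr}(A^\top B)/r$, with norm $|\cdot|$. Since $\sum_au_au_a^\top=g^2P/(r^2\bar p)$, we have
$$\beta(M):=|M_{\bar{\mathcal D}}U|=\bar p\sqrt{rH_{\rm node}(M)}. \tag{1}$$
For two groups, $\beta$ is the root mean square, over nodes, of the difference between a node's total weight to its own group and to the other group. Since $P_{ii}=r/p$, diagonal matrices $F,F'$ satisfy
$$\langle FU,F'U\rangle=\operatorname{tr}(FF')/p. \tag{2}$$

### 2.2 The Two Notions Are Incompatible

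The following result is proved in Appendix B.

**Theorem 1.** *Let $\Theta\succ0$ and $\Sigma=\Theta^{-1}$, with groups of any sizes. Then $\Theta$ and $\Sigma$ are both node-wise fair if and only if $\Theta$ is diagonal. This remains true if either or both are first rescaled to unit diagonal. If the groups have equal sizes and $\Theta\in\mathcal M$, then*
$$\|\Theta_{\bar{\mathcal D}}\|_F^2\le\kappa^3p\,\big(\beta(\Theta)+\beta(\Sigma)\big). \tag{3}$$

The obstruction comes from the variance inflation factors $v_i:=\Theta_{ii}\Sigma_{ii}=1/(1-R_i^2)$, where $R_i^2$ is the fraction of the variance of node $i$ explained by the other nodes. Fairness of both matrices forces a weighted average of the $v_i$ to equal one. However, $v_i>1$ whenever node $i$ has a neighbor.

## 3 The Frontier of Fair Estimation

### 3.1 Estimation under Two Bias Tolerances

Let $\hat\Sigma$ be the sample covariance of $n$ independent draws from $\mathcal N(0,\Sigma_0)$, and let $\Theta_0=\Sigma_0^{-1}$. Node-wise Fair GLASSO is
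$$\Theta^*=\arg\min_{\Theta\in\mathcal M}\ \ell(\Theta)+\mu_2H_{\rm node}(\Theta),\qquad \ell(\Theta):=\operatorname{tr}(\hat\Sigma\Theta)-\log\det\Theta+\mu_1\|\Theta_{\bar{\mathcal D}}\|_1. \tag{4}$$
This is the program of [1], written in terms of its fitted precision matrix $\Theta+\epsilon I$, with $\epsilon=1/\kappa$ and $\sqrt\alpha=\kappa-1/\kappa$.

We say that $\Theta\succ0$ *meets* the tolerances $\tau=(\tau_1,\tau_2)$ if $\beta(\Theta)\le\tau_1$ and $\beta(\Theta^{-1})\le\tau_2$. Its error is
$$L(\Theta):=\big(\|\Theta-\Theta_0\|_F^2+\|\Theta^{-1}-\Sigma_0\|_F^2\big)^{1/2}.$$
For $\Theta,\Theta_0\in\mathcal M$ we have $L(\Theta)\le\sqrt{1+\kappa^4}\,\|\Theta-\Theta_0\|_F$. On $\mathcal M$, therefore, $L$ is equivalent to the error used in [1].

**Definition 1.** A pair $A,B\in\mathbb R^{p\times r}$ is *admissible* if $A^\top B=I$ and
$$G(A,B):=\begin{pmatrix}U^\top A&I\\ I&B^\top U\end{pmatrix}$$
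is symmetric and positive semidefinite. The *fairness region* $\mathcal R(\Theta_0)$ consists of all $\tau$ for which some admissible pair satisfies
$$|A-[\Theta_0]_{\mathcal D}U|\le\tau_1,\qquad |B-[\Sigma_0]_{\mathcal D}U|\le\tau_2.$$

The region depends on the model only through the diagonals of $\Theta_0$ and $\Sigma_0$. For $p\ge5r$, membership is a semidefinite feasibility problem in one $5r\times5r$ matrix (Lemma 2).

### 3.2 Theoretical Analysis

We use the following assumptions.

**AS1** (Equal groups). Every group has size $\bar p\ge2$.

**AS2** (Bounded spectrum). The eigenvalues of $\Theta_0$ lie in $[2/\kappa,\kappa/2]$.

**AS3** (Sparsity and sample size). $\Theta_0$ has at most $s$ nonzero off-diagonal entries. As $p\to\infty$ with $g$ and $\kappa$ fixed, $(1+s/p)(\log p)/n\to0$. Moreover, $\mu_1=C_0\sqrt{(\log p)/n}$ for a sufficiently large constant $C_0=C_0(\kappa)$.

Our main quantitative result is proved in Appendix C.

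**Theorem 2.**

*(a) Under AS1, every $\Theta\succ0$ that meets $\tau$ satisfies*
$$L(\Theta)\ge\sqrt p\,\operatorname{dist}\big(\tau,\mathcal R(\Theta_0)\big).$$

*(b) Assume AS1 to AS3. Fix $\tau$ and $\eta\in(0,1]$, and suppose that $(\tau_1-\eta,\tau_2-\eta)\in\mathcal R(\Theta_0)$. With probability tending to one, the output $\hat\Theta$ of Algorithm 1 meets $\tau$ and satisfies*
$$L(\hat\Theta)\le m_1\sqrt{\frac{(p+s)\log p}{n}}+m_2.$$
*The constants $m_1,m_2$ depend only on $g,\kappa,C_0,\tau,\eta$.*

Part (a) is deterministic, so no estimator, penalty, or sample size avoids it. A fixed distance outside the region, its order $\sqrt p$ is exact under AS2, since the identity matrix has zero bias and error $O(\sqrt p)$. The first term in (b) is the graphical lasso rate [5]. An additive constant is necessary whenever $\beta(\Theta_0)$ exceeds $\tau_1$ by a fixed amount, because
$$\|\Theta-\Theta_0\|_F\ge\sqrt r\,\big(\beta(\Theta_0)-\beta(\Theta)\big). \tag{5}$$

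Either bias alone is cheap to reduce. The pair $(FU,F^{-1}U)$ is admissible for every $F\succ0$. Taking $F=[\Theta_0]_{\mathcal D}$ and $F=[\Sigma_0]_{\mathcal D}^{-1}$ shows that $(0,\kappa)$ and $(\kappa,0)$ lie in the region.

The cost arises from reducing both. If $\bar v$ is the mean of the variance inflation factors of $\Theta_0$, then (2) and $\langle A,B\rangle=1$ give
$$\kappa(\tau_1+\tau_2)+\tau_1\tau_2\ge\bar v-1\qquad\text{for all }\tau\in\mathcal R(\Theta_0).$$
This holds even when the true graph is exactly fair.

For standardized variables the region has an elementary description, proved in Appendix D.

**Theorem 3.** *Assume AS1 and $[\Sigma_0]_{\mathcal D}=I$. Let $\bar v$ and $\sigma^2$ be the mean and variance of $v_i=[\Theta_0]_{ii}$ over a uniformly random node. Suppose that $g=2$, or that this mean and variance are the same within every group. Then $\tau\in\mathcal R(\Theta_0)$ if and only if there are $a,b\in\mathbb R^2$ with*
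$$\|a-(\bar v,\sigma)\|_2\le\tau_1,\qquad\|b-(1,0)\|_2\le\tau_2,\qquad a^\top b\le1. \tag{6}$$
*In particular, suppose that $R_i^2=R^2$ for every node, and put $x=(1-R^2)\tau_1$ and $y=\tau_2$. For $x,y\in[0,1]$, membership is equivalent to*
$$\begin{cases}(1-x)(1-y)\le1-R^2,&\text{if }x+y\le1,\\ x^2+y^2\ge2R^2-1,&\text{if }x+y\ge1.\end{cases} \tag{7}$$

Here $x$ and $y$ measure bias on the scales of partial correlation and correlation. By (7), the smallest common tolerance $x=y$ in the region is $1-\sqrt{1-R^2}$ when $R^2\le3/4$, and $\sqrt{R^2-1/2}$ when $R^2\ge3/4$.

### 3.3 Algorithmic Implementation

The algorithm first chooses how the estimate and its inverse should act on group contrasts. It then imposes both choices at once through a block quasi-Newton update [7].

> **Algorithm 1.** Input: $\hat\Sigma$, tolerances $\tau$, and margin $\eta$.
>
> 1. Compute the solution $\tilde\Theta$ of (4) with $\mu_2=0$, and let $\tilde\Sigma=\tilde\Theta^{-1}$.
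> 2. By semidefinite programming, find an admissible pair with $G:=G(A,B)\succeq\eta^2I/(100\kappa^2)$ and
> $$|A-\tilde\Theta_{\mathcal D}U|\le\tau_1-\eta/4,\qquad|B-\tilde\Sigma_{\mathcal D}U|\le\tau_2-\eta/4.$$
> If there is none, return $I$.
> 3. With $X=[U,B]$ and $Y=[A,U]$, return
> $$\hat\Theta=\tilde\Theta-\tilde\Theta X(X^\top\tilde\Theta X)^{-1}X^\top\tilde\Theta+YG^{-1}Y^\top.$$

The correction in Step 3 has rank at most $4(g-1)$.

## 4 Examples

### 4.1 Fair GLASSO Can Create Group-Wise Bias

Let $m_{\rm in}(M)$ and $m_{\rm out}(M)$ be the average off-diagonal entries of $M$ within and across groups. The next result is proved in Appendix E.

**Theorem 4.** *Assume AS1 to AS3 and $[\Theta_0]_{\mathcal D}=dI$. Let $\rho:=\operatorname{tr}(\Sigma_0)/p-1/d$. Then $\rho\ge\|[\Theta_0]_{\bar{\mathcal D}}\|_F^2/(\kappa^3p)$, and the following hold.*

*(a) With probability tending to one, uniformly over $\mu_2\ge p^3$, the solution of (4) has $\beta(\Theta^*)=o(1)$ and $\bar p\sqrt{H(\Theta^*)}=o(1)$. Its inverse $\Sigma^*$ satisfies*
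$$\bar p\,\big(m_{\rm in}(\Sigma^*)-m_{\rm out}(\Sigma^*)\big)=-\rho+o(1),\qquad \bar p\sqrt{H(\Sigma^*)}\ge\rho-o(1).$$

*(b) If the equal groups are drawn uniformly at random, independently of $\Theta_0$, then $\bar p\sqrt{H(\Theta_0)}$ and $\bar p\sqrt{H(\Sigma_0)}$ are $O_P(p^{-1/2})$.*

Every $M\in\mathcal M$ has $\bar p\sqrt{H(M)}\le3\kappa$. Suppose that the groups are random and $\|[\Theta_0]_{\bar{\mathcal D}}\|_F^2\asymp p$. Fair GLASSO then turns a covariance with vanishing group-wise bias into one whose bias has the largest possible order. The constant-diagonal condition covers adjacency matrices loaded by a multiple of the identity.

### 4.2 Independent Pairs

Take two equal groups, and let the nodes form independent pairs with unit variances and correlation $0.8$. Then $R^2=0.64$, and the true biases are $x=y=0.8$. By (7), the frontier is
$$(1-x)(1-y)=0.36.$$
Both biases can be reduced to $0.41$ at bounded additional error. Reducing both to $0.39$ costs at least $0.01\sqrt p$.

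By Theorem 4, under a strong node-wise penalty the average node's total fitted covariance with the other group exceeds that with its own group by $0.64+o(1)$. This holds however the pairs are placed in the groups.

### 4.3 Other Signal Models

For stationary graph signals [2], the covariance is a function $h(S)$ of a symmetric graph matrix $S$, where $h$ acts on the eigenvalues. The following classification is proved in Appendix F.

**Theorem 5.** *Let $h$ be a continuous real function on an open interval $J$, and let $g\ge2$. Write $\Gamma:=\{(t,h(t)):t\in J\}$.*

*(a) Suppose that $\Gamma$ lies on an ellipse, a parabola, or a hyperbola. Then, for groups of any sizes, a symmetric $S$ with spectrum in $J$ is diagonal whenever $S$ and $h(S)$ are both node-wise fair.*

*(b) Otherwise, for some $p$ and $g$ equal groups, there is a symmetric $S$ with spectrum in $J$ such that $S$ and $h(S)$ are both node-wise fair and every node has a neighbor in every other group. Its entries may have either sign.*

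For $h(t)=t^\gamma$ on $(0,\infty)$, case (a) holds exactly when $\gamma\in\{-1,\tfrac12,2\}$. Indeed, $\gamma=0$ and $\gamma=1$ give lines, and in all remaining cases the exponents $0,1,2,\gamma,\gamma+1,2\gamma$ are distinct. Thus the GGM is the only negative power for which the impossibility holds. The autoregressive model $\Sigma=S^{-2}$ and heat diffusion $\Sigma=e^{-S}$ both admit nontrivial signed graphs that are fair in both senses.

## 5 Conclusion

Node-wise fairness of a nontrivial GGM cannot be strengthened to include its correlations. Under AS1 to AS3, the attainable compromises are determined by the diagonals of the true precision and covariance matrices, and a low-rank correction attains any of them up to a fixed margin. Appendix G lists what remains open.

## Broader Impact

A fitted graph can score well on both bias metrics while the data it generates treat the groups differently. Audits of fair GGMs should therefore report the bias of the fitted covariance as well.

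## References

[1] M. Navarro, S. Rey, A. Buciulea, A. G. Marques, and S. Segarra. Fair GLASSO: Estimating fair graphical models with unbiased statistical behavior. arXiv:2406.09513, 2024.

[2] M. Navarro, A. Buciulea, S. Rey, A. G. Marques, and S. Segarra. Estimating fair graphs from graph-stationary data. arXiv:2510.07536, 2025.

[3] J. Kleinberg, S. Mullainathan, and M. Raghavan. Inherent trade-offs in the fair determination of risk scores. *ITCS*, 2017.

[4] A. Chouldechova. Fair prediction with disparate impact. *Big Data*, 2017.

[5] A. J. Rothman, P. J. Bickel, E. Levina, and J. Zhu. Sparse permutation invariant covariance estimation. *Electronic Journal of Statistics*, 2008.

[6] P. J. Bickel and E. Levina. Regularized estimation of large covariance matrices. *Annals of Statistics*, 2008.

[7] R. B. Schnabel. Quasi-Newton methods using multiple secant equations. Technical report, University of Colorado, 1983.

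[8] M. Fiedler. Relations between the diagonal elements of two mutually inverse positive definite matrices. *Czechoslovak Mathematical Journal*, 1964.

[9] Z. Zhou, D. A. Tarzanagh, B. Hou, Q. Long, and L. Shen. Fairness-aware estimation of graphical models. arXiv:2408.17396, 2024.

[10] H. Elzayn and J. Goldin. An accounting identity for algorithmic fairness. arXiv:2601.20217, 2026.

[11] K. M. Altenburger and J. Ugander. Monophily in social networks introduces similarity among friends-of-friends. *Nature Human Behaviour*, 2018.

## Appendix A. Related Work

### A.1 Fair Graph Estimation

The error bound of [1] concerns the group-wise penalty with $\mu_2=o(1)$, and our results do not contradict it. The closest lower bounds that we know are those of [2]. They cover both metrics for stationary signals and increase when the bias of the true graph exceeds the tolerance. In our setting, constraining the graph alone gives the bounded cost (5). The cost of order $\sqrt p$ comes from constraining the covariance too, and it does not require a biased true graph. Zhou et al. [9] study a different problem, in which the groups partition the samples.

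### A.2 Incompatible Fairness Criteria

Theorem 1 is in the tradition of the impossibility theorems for risk scores [3, 4], for which Elzayn and Goldin [10] give an exact accounting identity. Those conflicts depend on unequal base rates, whereas ours needs no difference between the groups.

The nearest phenomenon for networks is monophily [11], in which overdispersed neighborhood compositions make friends of friends similar. Exactly balanced neighborhoods are underdispersed, which suggests the sign of the gap in Theorem 4.

### A.3 Borrowed Tools

The inequality $v_i\ge1$ is classical; see Fiedler [8]. Lemma 1 follows the argument of [5], and the update in Lemma 3 is the multiple-secant formula of [7]. Appendix F uses standard convexity arguments for moment problems, rounding in the style of Shapley and Folkman, and Hadamard eigenvectors to obtain constant diagonals.

## Appendix B. Proof of Theorem 1

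Let $\theta_i$ be column $i$ of $\Theta$ without its diagonal entry, and let $\Theta_{-i}$ be the principal submatrix on the other nodes. The Schur complement formula gives
$$v_i-1\ \ge\ 1-\frac1{v_i}=\frac{\theta_i^\top\Theta_{-i}^{-1}\theta_i}{\Theta_{ii}}. \tag{8}$$
Hence $v_i\ge1$, with equality only if $\theta_i=0$.

Suppose that $F\Theta F$ and $F'\Sigma F'$ are node-wise fair for positive diagonal matrices $F,F'$. Put $x=Fu_1$ and $y=F'u_1$. No entry of $u_1$ vanishes, so $x_iy_i>0$ for every $i$. Fairness gives $\Theta x=\Theta_{\mathcal D}x$ and $\Sigma y=\Sigma_{\mathcal D}y$. Therefore
$$\sum_ix_iy_i=(\Theta x)^\top(\Sigma y)=\sum_iv_ix_iy_i.$$
Every $v_i$ must equal one, so $\Theta$ is diagonal. The converse is immediate.

For (3), use (2) and $\langle\Theta U,\Sigma U\rangle=1$ to obtain
$$\frac1p\sum_i(v_i-1)=-\langle\Theta_{\bar{\mathcal D}}U,\Sigma U\rangle-\langle\Theta_{\mathcal D}U,\Sigma_{\bar{\mathcal D}}U\rangle\le\kappa\big(\beta(\Theta)+\beta(\Sigma)\big).$$
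On $\mathcal M$, (8) gives $v_i-1\ge\|\theta_i\|_2^2/\kappa^2$. Summing over $i$ proves (3). ∎

## Appendix C. Proof of Theorem 2

**Lower bound.** For $\Theta\succ0$, put $A=\Theta U$ and $B=\Theta^{-1}U$. This pair is admissible, since $A^\top B=I$ and $G(A,B)=[U,B]^\top\Theta[U,B]$. If $\Theta$ meets $\tau$, then (2) gives
$$|A-[\Theta_0]_{\mathcal D}U|\le\tau_1+\frac{\|\Theta-\Theta_0\|_F}{\sqrt p},\qquad|B-[\Sigma_0]_{\mathcal D}U|\le\tau_2+\frac{\|\Theta^{-1}-\Sigma_0\|_F}{\sqrt p}.$$
The two right-hand sides form a point of $\mathcal R(\Theta_0)$ at distance $L(\Theta)/\sqrt p$ from $\tau$. This proves (a).

**Auxiliary results.** By [6, Lemma A.3], if $\|\Sigma_0\|_2\le\kappa$, there are $c_1,c_2,c_3>0$ depending only on $\kappa$ such that
$$\mathbb P\big(|\hat\Sigma_{ij}-[\Sigma_0]_{ij}|\ge t\big)\le c_1e^{-c_2nt^2}\qquad\text{for }0<t\le c_3.$$
Under AS2 and AS3, a union bound shows that the event $\mathcal E:=\{\max_{i,j}|\hat\Sigma_{ij}-[\Sigma_0]_{ij}|\le\mu_1\}$ has probability tending to one.

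**Lemma 1.** *Under AS2 and AS3, on $\mathcal E$, every $\Theta=\Theta_0+\Delta\in\mathcal M$ satisfies*
$$\frac{\|\Delta\|_F^2}{4\kappa^2}-4\kappa^2\mu_1^2(p+s)\ \le\ \ell(\Theta)-\ell(\Theta_0)\ \le\ \frac{\kappa^2}2\|\Delta\|_F^2+2\mu_1p\|\Delta\|_F.$$

*Proof.* On $\mathcal M$, the Hessian of $-\log\det$ has eigenvalues in $[\kappa^{-2},\kappa^2]$. So $\ell(\Theta)-\ell(\Theta_0)$ is the sum of a Taylor remainder between $\|\Delta\|_F^2/(2\kappa^2)$ and $\kappa^2\|\Delta\|_F^2/2$, and the term
$$\operatorname{tr}\big((\hat\Sigma-\Sigma_0)\Delta\big)+\mu_1\big(\|\Theta_{\bar{\mathcal D}}\|_1-\|[\Theta_0]_{\bar{\mathcal D}}\|_1\big).$$
This term is at most $2\mu_1\|\Delta\|_1\le2\mu_1p\|\Delta\|_F$. Entries outside the support of $\Theta_0$ contribute nonnegatively to it. The other entries, at most $p+s$ in number, contribute at least
$$-2\mu_1\sqrt{p+s}\,\|\Delta\|_F\ge-\frac{\|\Delta\|_F^2}{4\kappa^2}-4\kappa^2\mu_1^2(p+s).\qquad∎$$

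**Lemma 2.** *Let $p\ge5r$, and fix diagonal matrices $F,F'$. As $(A,B)$ ranges over admissible pairs, the Gram matrices of $[U,FU,F'U,A,B]$ form a convex set defined by linear equations and linear matrix inequalities. The quantities $G(A,B)$, $|A-FU|^2$, and $|B-F'U|^2$ are affine functions of the Gram matrix.*

*Proof.* Expanding the products shows that these three quantities and $A^\top B$ are affine in the Gram matrix. It remains to realize any positive semidefinite matrix of order $5r$ that has the prescribed leading $3r\times3r$ block. Since $p\ge5r$, it is the Gram matrix of vectors in $\mathbb R^p$. The first $3r$ vectors have the same Gram matrix as the columns of $[U,FU,F'U]$, so an orthogonal map carries them to those columns. The images of the remaining vectors define $A$ and $B$. ∎

**Lemma 3.** *Let $\tilde\Theta\succ0$, and let $(A,B)$ be admissible with $G\succ0$. The matrix $\hat\Theta$ in Step 3 is positive definite, with $\hat\Theta U=A$ and $\hat\Theta^{-1}U=B$. Moreover,*
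$$\hat\Theta^{-1}=T\tilde\Sigma T^\top+XG^{-1}X^\top,\qquad T:=I-XG^{-1}Y^\top. \tag{9}$$

*Proof.* Admissibility gives $X^\top Y=Y^\top X=G$. Hence $X$ has full column rank and $TX=0$.

Put $\Theta':=\hat\Theta-YG^{-1}Y^\top$. Then $\Theta'X=0$, so $\hat\Theta X=Y$ and $\hat\Theta T=\Theta'$. Since $X^\top T^\top=0$, we also have $\Theta'\tilde\Sigma T^\top=T^\top$. Multiplying the right-hand side of (9) by $\hat\Theta$ therefore gives $T^\top+YG^{-1}X^\top=I$.

That right-hand side is positive semidefinite and invertible, so it is positive definite. Finally, $\hat\Theta X=Y$ says that $\hat\Theta U=A$ and $\hat\Theta B=U$. ∎

**A well-conditioned pair.** We now prove (b), working on $\mathcal E$ with $p$ large. Let $(A_0,B_0)$ witness that $(\tau_1-\eta,\tau_2-\eta)\in\mathcal R(\Theta_0)$. Choose $E$ with $E^\top E=I$ and $U^\top E=0$, and set
$$A_1=\sqrt2\,U+E,\qquad B_1=\sqrt2\,U-E.$$
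This pair is admissible, with $G(A_1,B_1)\succeq(\sqrt2-1)I$. Both of its distances in Definition 1 are at most $\sqrt3+\kappa\le3\kappa$.

By Lemma 2, we may mix the Gram matrices of the two pairs, giving the second weight $\eta^2/(36\kappa^2)$. We obtain an admissible pair with $G\succeq\eta^2I/(100\kappa^2)$, whose two squared distances are at most
$$(\tau_j-\eta)^2+\eta^2/4\le(\tau_j-\eta/2)^2,\qquad j=1,2.$$

**Feasibility of Step 2.** Since $\ell(\tilde\Theta)\le\ell(\Theta_0)$, Lemma 1 gives $\|\tilde\Theta-\Theta_0\|_F\le4\kappa^2\mu_1\sqrt{p+s}$. Thus
$$L(\tilde\Theta)\le m_1\sqrt{(p+s)(\log p)/n}=o(\sqrt p).$$
By (2), replacing the true diagonals by those of $\tilde\Theta$ and $\tilde\Sigma$ changes each distance by $o(1)$. So the pair just constructed is feasible in Step 2.

**The correction.** For any pair returned by Step 2, the norms $\|X\|_F$, $\|Y\|_F$, and $\|G^{-1}\|_2$ are bounded in terms of $g,\kappa,\tau,\eta$. Hence so is $\|T-I\|_F$. The matrix subtracted in Step 3 is $\tilde\Theta^{1/2}\Pi\tilde\Theta^{1/2}$ for an orthogonal projection $\Pi$ of rank $2r$, so its Frobenius norm is at most $\kappa\sqrt{2r}$. With (9), these bounds give a constant $m_2$ such that
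$$\|\hat\Theta-\tilde\Theta\|_F+\|\hat\Theta^{-1}-\tilde\Sigma\|_F\le m_2.$$
The error bound follows. Finally, Lemma 3 and (2) give
$$\beta(\hat\Theta)=|A-\hat\Theta_{\mathcal D}U|\le\tau_1-\eta/4+m_2/\sqrt p\le\tau_1$$
for large $p$. The same argument gives $\beta(\hat\Theta^{-1})\le\tau_2$. ∎

## Appendix D. Proof of Theorem 3

Let $V=[\Theta_0]_{\mathcal D}$, and write $A^\perp:=A-\langle A,U\rangle U$. By (2), $\langle VU,U\rangle=\bar v$ and $|(VU)^\perp|=\sigma$.

**Necessity.** Given a witness $(A,B)$, put
$$a=\big(\langle A,U\rangle,\ |A^\perp|\big),\qquad b=\big(\langle B,U\rangle,\ -|B^\perp|\big).$$
Then $\|a-(\bar v,\sigma)\|_2\le|A-VU|$ and $\|b-(1,0)\|_2=|B-U|$. By Cauchy–Schwarz, $a^\top b\le\langle A,B\rangle=1$.

**Sufficiency.** Let $a,b$ satisfy (6). Replacing $a_2$ by its absolute value, and $b_2$ by minus its absolute value, preserves (6).

Move linearly from the centers $(\bar v,\sigma)$ and $(1,0)$ toward $a$ and $b$. The inner product starts at $\bar v\ge1$. Stop when it first equals one, and rename the resulting points $a,b$. Along this path the second coordinates have nonpositive product, so the first coordinates have product at least one. By continuity they stay positive.

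If $\sigma>0$, let $F=(V-\bar vI)/\sigma$ and $E=FU$. Then $U^\top E=0$ and $E^\top E=I$. For $g=2$ this is (2). In the other case it holds because the columns of $U$ are constant on groups, while the diagonals of $F$ and $F^2$ average to $0$ and $1$ on each group. If $\sigma=0$, take any $E$ with these two properties.

In either case $VU=\bar vU+\sigma E$. Set $A=a_1U+a_2E$ and $B=b_1U+b_2E$. Then
$$A^\top B=I,\qquad G(A,B)=\begin{pmatrix}a_1&1\\1&b_1\end{pmatrix}\otimes I\succeq0,$$
and the distances in Definition 1 are those in (6).

**Equal values of $R_i^2$.** Here $\sigma=0$ and $\bar v=1/(1-R^2)$. Minimizing over $a$ turns (6) into
$$\min_{\|b-(1,0)\|_2\le y}\big(b_1-x\|b\|_2\big)\le1-R^2.$$
The objective is concave, so it attains its minimum on the boundary circle. There $w=\|b\|_2$ ranges over $[1-y,1+y]$, and the objective equals $(w^2+1-y^2)/2-xw$. The minimizer is $w=\max\{x,1-y\}$. The minimum is $(1-x)(1-y)$ if $x+y\le1$, and $(1-x^2-y^2)/2$ otherwise. This gives (7). ∎

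## Appendix E. Proof of Theorem 4

Since $\rho=(pd)^{-1}\sum_i(v_i-1)$, the lower bound on $\rho$ follows from (8).

Note also that $\|M_{\bar{\mathcal D}}\|_2\le\kappa$ for $M\in\mathcal M$. So each within-group average in $H(M)$ has magnitude at most $\kappa/(\bar p-1)$, and each across-group average has magnitude at most $\kappa/\bar p$.

**A fair comparison matrix.** Let $Q=I-P$ and $W=\Theta_0-dI$. Since $W$ has zero diagonal and $\|Pe_i\|_2^2=r/p$, every diagonal entry of $QWQ$ has magnitude at most $3\kappa\sqrt{r/p}$.

For $t\in\mathbb R^p$, the diagonal of $Q\operatorname{diag}(t)Q$ is $\big((1-2r/p)I+P\circ P\big)t$, where $\circ$ is the entrywise product. The nonnegative matrix $P\circ P$ has row sums $r/p$. For $p\ge6r$, this linear map therefore has an inverse of $\ell_\infty$ operator norm at most $2$. So there is $t$ with $\|t\|_\infty\le6\kappa\sqrt{r/p}$ for which $Q(W+\operatorname{diag}(t))Q$ has zero diagonal. Set
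$$\bar\Theta:=dI+Q\big(W+\operatorname{diag}(t)\big)Q=Q\Theta_0Q+dP+Q\operatorname{diag}(t)Q.$$
This matrix is node-wise fair, and $\|\bar\Theta-\Theta_0\|_F\le8\kappa\sqrt r$. The spectrum of $Q\Theta_0Q+dP$ lies in $[2/\kappa,\kappa/2]$, so $\bar\Theta\in\mathcal M$ for large $p$.

**The fitted graph.** On $\mathcal E$, comparing $\Theta^*$ with $\bar\Theta$ in (4) and applying Lemma 1 gives
$$\frac{\|\Theta^*-\Theta_0\|_F^2}{4\kappa^2}+\mu_2H_{\rm node}(\Theta^*)\le4\kappa^2\mu_1^2(p+s)+O(1+\mu_1p)=o(p).$$
Thus $L(\Theta^*)=o(\sqrt p)$. By (1), $\beta(\Theta^*)=o(1)$ uniformly over $\mu_2\ge p^3$.

Since $z_a-z_b$ lies in the range of $U$, the number $z_a^\top\Theta^*_{\bar{\mathcal D}}(z_a-z_b)$ has magnitude at most $\bar p\sqrt{2r}\,\beta(\Theta^*)$. Hence
$$\bar p\sqrt{H(\Theta^*)}\le\sqrt{2r}\,\beta(\Theta^*)+\kappa/(\bar p-1)=o(1).$$

**The fitted covariance.** By (2), $|(\Theta^*-dI)U|=o(1)$. Multiplying by $\Sigma^*/d$ gives $|\Sigma^*U-U/d|=o(1)$. Also $\operatorname{tr}(\Sigma^*-\Sigma_0)=o(p)$. Therefore
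$$\langle U,\Sigma^*_{\bar{\mathcal D}}U\rangle=\frac1d-\frac{\operatorname{tr}\Sigma^*}p+o(1)=-\rho+o(1).$$
The entries of $P$ are $r/p$ within groups and $-1/p$ across groups. So the left-hand side equals $(\bar p-1)m_{\rm in}-\bar p\,m_{\rm out}$, where $m_{\rm in}=O(1/p)$. Jensen's inequality gives $H\ge(m_{\rm in}-m_{\rm out})^2$, which completes (a).

**Random groups.** Let $M$ be the off-diagonal part of $\Theta_0$ or $\Sigma_0$. Each difference in $H$ has the form $\sum_{i\ne j}M_{ij}\xi_{ij}$. Here $\xi$ is a symmetric array determined by the groups, with entries $O(p^{-2})$ and sum zero.

By exchangeability, $\mathbb E[\xi_{ij}\xi_{kl}]=\gamma_t$ depends only on the number $t$ of indices shared by $\{i,j\}$ and $\{k,l\}$. We have $\gamma_1,\gamma_2=O(p^{-4})$. The zero sum gives
$$(p-2)(p-3)\gamma_0+4(p-2)\gamma_1+2\gamma_2=0,$$
so $\gamma_0=O(p^{-5})$.

The products $M_{ij}M_{kl}$ with $t=2$ sum to $2\|M\|_F^2=O(p)$. Those with $t=1$ sum to $4(\|M\mathbf 1\|_2^2-\|M\|_F^2)=O(p)$. Those with $t=0$ sum to $(\mathbf 1^\top M\mathbf 1)^2+O(p)=O(p^2)$. Hence $\mathbb E H(M)=O(p^{-3})$, and Markov's inequality proves (b). ∎

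## Appendix F. Proof of Theorem 5

### F.1 Conics

The connected curve $\Gamma$ lies on one branch of the conic. This branch bounds a closed, strictly convex set $\mathcal C$. There is a quadratic polynomial $q$ that vanishes on $\partial\mathcal C$ and is negative in the interior of $\mathcal C$. In suitable affine coordinates it is $x^2+y^2-1$, $x^2-y$, or $1-xy$.

By the spectral theorem, $(S_{ii},h(S)_{ii})$ is a convex combination of points of $\Gamma$, weighted by the squared projections of $e_i$ on the eigenspaces. So it lies in $\mathcal C$, and it lies in the interior unless $e_i$ is an eigenvector.

Let $u=u_1$. Fairness gives $Su=S_{\mathcal D}u$ and $h(S)u=h(S)_{\mathcal D}u$. Since $q$ has degree two, every term of $u^\top q(S,h(S))u$ is a multiple of an inner product among $u$, $Su$, and $h(S)u$. Since $q(S,h(S))=0$, we obtain
$$0=\sum_i[u]_i^2\;q\big(S_{ii},h(S)_{ii}\big).$$
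Every summand is nonpositive, and $u$ has no zero entry. Thus every $e_i$ is an eigenvector, and $S$ is diagonal. This proves (a).

### F.2 All Other Curves

Call a symmetric matrix $S_1$ with spectrum in $J$ a *seed* if it has no isolated node and
$$[S_1]_{\bar{\mathcal D}}\mathbf 1=h(S_1)_{\bar{\mathcal D}}\mathbf 1=0.$$

**A seed suffices.** Properly two-color a spanning forest of the graph of $S_1$, and let $F$ be the diagonal matrix of the resulting signs. With $\Pi=g^{-1}\mathbf 1_g\mathbf 1_g^\top$, set
$$S=(I-\Pi)\otimes S_1+\Pi\otimes FS_1F.$$
Take the $g$ diagonal blocks as the groups. The spectrum of $S$ lies in $J$, and $h(S)$ is given by the same formula with $h(S_1)$ in place of $S_1$.

We have $S_{\mathcal D}=I\otimes[S_1]_{\mathcal D}$. Each $u_a$ has the form $c\otimes\mathbf 1$ with $\Pi c=0$, so $S_{\bar{\mathcal D}}u_a=c\otimes[S_1]_{\bar{\mathcal D}}\mathbf 1=0$. The same holds for $h(S)$. Every off-diagonal block of $S$ equals $(FS_1F-S_1)/g$. This matrix has no zero row, because each node has a neighbor of the opposite color.

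**Degenerate conics.** Suppose that a nonzero polynomial of degree at most two vanishes on $\Gamma$. In case (b), its zero set is then a line or a pair of lines, so $h$ is affine on some open subinterval. Let $\lambda$ lie in that subinterval, and let $C$ be the adjacency matrix of a four-cycle with alternating weights $\pm1$. For small $\varepsilon>0$, the matrix $\lambda I+\varepsilon C$ is a seed.

From now on, assume that no such polynomial exists. In particular, $h$ is not affine.

**Lemma 4.** *Let $x$ be an interior point of $\operatorname{conv}\Gamma$, and let $c\in\mathbb R^2$. For all large $k$, the point $kx+c$ is a sum of $k$ points of $\Gamma$.*

*Proof.* Since $h$ is continuous and not affine, there are $t_0,w$ with $h(t_0-w)+h(t_0+w)\ne2h(t_0)$. For $t$ near $t_0$ and $\theta\in[0,w]$, the points of $\Gamma$ above $t\pm\theta$ have sum $(2t,\,h(t-\theta)+h(t+\theta))$. By continuity and the intermediate value theorem, these sums cover a disc, say with center $o$ and radius $\delta$. Sums of $2j$ points of $\Gamma$ thus cover the disc with center $jo$ and radius $j\delta$.

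Choose a finite set $\Gamma_0\subset\Gamma$ whose convex hull contains $x$ in its interior. Fix $j$ with $j\delta>\sum_{f\in\Gamma_0}\|f\|_2$. For large $k$, the point $(kx+c-jo)/(k-2j)$ lies in $\operatorname{conv}\Gamma_0$. Rounding its convex coefficients to multiples of $1/(k-2j)$ gives a sum of $k-2j$ points of $\Gamma_0$ at distance less than $j\delta$ from $kx+c-jo$. What remains of $kx+c$ lies in the disc above, so it is a sum of $2j$ points of $\Gamma$. ∎

**Matching moments.** Let $\phi(x,y)=(x,y,x^2,xy,y^2)$ and $\mathcal K=\operatorname{conv}\phi(\Gamma)$. By assumption, $\phi(\Gamma)$ lies in no affine hyperplane, so $\mathcal K$ has nonempty interior in $\mathbb R^5$. Write an interior point as $\mathbb E\phi(\xi)$, where $\xi$ takes finitely many values in $\Gamma$.

Let $\mathcal O:=\operatorname{int}(\operatorname{conv}\Gamma)\setminus\Gamma$. This set is open, because $\Gamma$ is closed in $J\times\mathbb R$. Its closure contains $\Gamma$, because $\operatorname{conv}\Gamma$ has nonempty interior and $\Gamma$ has empty interior. Moving the values of $\xi$ slightly, we obtain a finitely valued $\zeta$ in $\mathcal O$ with $\mathbb E\phi(\zeta)\in\operatorname{int}\mathcal K$. Consequently $\mathbb E\phi(\zeta)=\mathbb E\phi(\xi')$ for some finitely valued $\xi'$ in $\Gamma$.

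The common covariance of $\zeta$ and $\xi'$ is nonsingular. Indeed, the square of any nonconstant affine function on $\mathbb R^2$ is a nonconstant affine function of $\phi$. The latter is nonnegative on $\mathcal K$, and hence positive at the interior point $\mathbb E\phi(\zeta)$.

Approximate the laws of $\zeta$ and $\xi'$ by empirical laws of $m$ points on their respective finite supports. Write $\bar x,\bar y$ for the two empirical means and $C_x,C_y$ for the covariances. Apply
$$x\mapsto\bar y+C_y^{1/2}C_x^{-1/2}(x-\bar x)$$
to the first list. This map tends to the identity as $m\to\infty$, so for a large fixed $m$ the images remain in $\mathcal O$. We now have points $x_1,\dots,x_m\in\mathcal O$ and $(\lambda_1,h(\lambda_1)),\dots,(\lambda_m,h(\lambda_m))\in\Gamma$ with exactly the same first and second moments.

**Setting the row sums.** Place the two lists in the rows of $X,Y\in\mathbb R^{m\times2}$. The matrices $[\mathbf 1,X]$ and $[\mathbf 1,Y]$ have the same Gram matrix. So an orthogonal matrix $V$ satisfies $V\mathbf 1=\mathbf 1$ and $VY=X$. Then $K:=V\operatorname{diag}(\lambda_1,\dots,\lambda_m)V^\top$ satisfies
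$$[K\mathbf 1,\ h(K)\mathbf 1]=X. \tag{10}$$

**Setting the diagonals.** Let $N$ be a large power of two. For each $i\le m$, Lemma 4 with $k=N-1$ gives $t_{i,1},\dots,t_{i,N-1}\in J$ such that
$$\big(K_{ii},h(K)_{ii}\big)+\sum_{l=1}^{N-1}\big(t_{i,l},h(t_{i,l})\big)=Nx_i. \tag{11}$$
Let $f_0=\mathbf 1/\sqrt N,f_1,\dots,f_{N-1}$ be the normalized columns of the Sylvester–Hadamard matrix of order $N$. Define
$$S_1=K\otimes f_0f_0^\top+\sum_{l=1}^{N-1}\operatorname{diag}(t_{1,l},\dots,t_{m,l})\otimes f_lf_l^\top.$$
Its spectrum lies in $J$, and $h(S_1)$ is obtained by applying $h$ to each left factor.

Consider a node in block $i$. By (10), its row sums in $S_1$ and $h(S_1)$ form the point $x_i$. Every entry of every $f_l$ has square $1/N$, so by (11) its two diagonal entries also form $x_i$. Both off-diagonal row sums therefore vanish. If the node were isolated, its diagonal entries would form a point of $\Gamma$, whereas $x_i\notin\Gamma$. Thus $S_1$ is a seed, which proves (b). ∎

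## Appendix G. Limitations and Future Work

Theorems 2 to 4 assume equal groups, and the asymptotic statements keep their number fixed. We determine the order of the cost of fairness a fixed margin away from the frontier, but not on the frontier itself. The output of Algorithm 1 is a graphical lasso estimate plus a low-rank matrix, and is generally dense.

The examples in Theorem 5(b) may have signed edges and unrestricted diagonals. The corresponding classification for Laplacians with nonnegative edge weights is not settled here.
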